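\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\begin{frontmatter}
\title{Sharp dependence on the Jordan structure in the Lipschitz stability of FOCS and RC canonical bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dogruer Akgul, Minenkova and Olshevsky showed in 2022 that the canonical Jordan bases of a real $H$-selfadjoint matrix are Lipschitz stable, with some constant $K$, under perturbations that keep the Jordan form and are smaller than some $\delta$. We determine how far these constants can be improved in the spectral norm. Up to absolute constants and fixed powers of the norms of the unperturbed basis and its inverse, the best $K$ is $\Lambda+s$. Here $1/s$ is a Sylvester separation, and $\Lambda$ is the maximum of $m_j\log_2(j+1)$, where $m_1>m_2>\cdots$ are the distinct block sizes at an eigenvalue. If the eigenvalues are more than $2$ apart, then, with constants also depending on this gap, the largest $\delta$ is of order $1/q$, where $q$ is read off from the block sizes and the sign characteristic. We also show that $1+K\delta$ must grow at least exponentially in $\Lambda\delta$.
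\end{abstract}
\end{frontmatter}

\section{Introduction}

\subsection{$H$-selfadjoint matrices and FOCS bases}

An invertible Hermitian matrix $H$ defines the {\bf indefinite inner product} $y^*Hx$, and $A$ is {\bf $H$-selfadjoint} when $HA=A^*H$. If both matrices are real, we call $(A,H)$ a {\bf real pair}. Every real pair admits an invertible $T$ such that
\begin{equation}\label{focs}
T^{-1}AT=J,\qquad T^*HT=P,\qquad \overline T=T\Xi;
\end{equation}
see \cite{DMO1,DMO2}. The matrices $J$, $P$, $\Xi$ are direct sums with matching summands of two kinds:
\[
\bigl(J_p(\lambda),\ \pm\widetilde I_p,\ I_p\bigr),\ \ \lambda\in\mathbb R,\qquad
\Bigl(J_p(\lambda)\oplus J_p(\overline\lambda),\ \widetilde I_{2p},\ \bigl[\begin{smallmatrix}0&I_p\\ I_p&0\end{smallmatrix}\bigr]\Bigr),\ \ \lambda\notin\mathbb R.
\]
Here $J_p(\lambda)$ is the upper triangular Jordan block, and the {\bf sip matrix} $\widetilde I_p$ has ones on the antidiagonal and zeros elsewhere. The signs $\pm$ form the {\bf sign characteristic} \cite{GLR}. A matrix $T$ satisfying \eqref{focs} is a {\bf flipped orthogonal conjugate symmetric (FOCS) basis}.

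The $\gamma$-FOCS bases with $|\gamma|=1$ (and real chains for real eigenvalues) and the {\bf real canonical (RC) bases} are obtained from these by a fixed unitary factor on the right; see \cite[Lemma 5.3]{DMO2}. We use the spectral norm throughout, so all our results hold for those bases with the same constants.

\subsection{Lipschitz stability of FOCS bases}

Fix a real pair $(A_0,H_0)$, its canonical form $(J,P)$, and a FOCS basis $T_0$.

\begin{definition}{\bf (Admissible constants)}
Positive numbers $(K,\delta)$ are {\bf admissible} if every real pair $(A,H)$ with $A$ similar to $A_0$ and
\[
\varepsilon=\|A-A_0\|+\|H-H_0\|<\delta
\]
has a basis $T$ satisfying \eqref{focs} and $\|T-T_0\|\le K\varepsilon$.
\end{definition}

Theorems 4.1 and 5.4 of \cite{DMO2} say that admissible constants exist. The complex version is due to Bella, Olshevsky and Prasad \cite{BOP}. Rodman \cite{R06,R11} proved local stability of the sign characteristic and local Lipschitz properties of canonical bases, including the real case. To our knowledge, the size of the best constants has not been determined.

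{\it How small can $K$ be, how large can $\delta$ be, and can both be achieved at once?}

\subsection{Main results and the structure of the paper}

Put $\beta=\max(\|T_0\|,\|T_0^{-1}\|)$. Every canonical form occurs with $\beta=1$, namely for the pair in real canonical form.

\subsubsection{The best Lipschitz constant}

Let $m_1(\lambda)>m_2(\lambda)>\cdots$ be the {\it distinct} sizes of the Jordan blocks at $\lambda$. Let $\mathcal O$ be the space of matrices whose diagonal blocks, with respect to the root subspaces of $J$, vanish. Define
\begin{gather*}
\Lambda=\max_{\lambda,j}\ m_j(\lambda)\log_2(j+1),\\
s=\max\{\|X\|:\ X\in\mathcal O,\ \|JX-XJ\|\le1\},\qquad \Omega=\Lambda+s.
\end{gather*}
Thus $1/s$ is a separation of the usual Sylvester type \cite{V}, and $s=0$ if there is only one eigenvalue. If the eigenvalues are at least $g>2$ apart, then $s$ is bounded in terms of $g$ alone (Proposition \ref{sep}).

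\begin{theorem}{\bf (The best $K$)}\label{thmK}
The constants $K=27\beta^3\Omega$ and $\delta=1/(50\beta^2\Omega)$ are admissible. Conversely, all admissible constants satisfy
\[
K\ge\frac{\Omega}{120\beta^3}.
\]
\end{theorem}

The number $\Lambda$ ignores the signs and the number of blocks of any one size. It does grow, logarithmically, with the number of different long sizes.

\subsubsection{The largest radius}

Two Jordan blocks of sizes $p>r$ at the same eigenvalue are called {\bf exchangeable} if either
\begin{itemize}
\item $p-r\ge3$, or
\item $p-r=2$, and the eigenvalue is nonreal or the two signs are opposite.
\end{itemize}
Let $q$ be the largest $r$ among all exchangeable pairs, and let $q=1$ if there are none.

\begin{theorem}{\bf (The largest $\delta$)}\label{thmD}
All admissible constants satisfy $\delta\le7\beta^2/q$. Conversely, if distinct eigenvalues of $A_0$ are at least $2+2\eta$ apart, where $0<\eta\le1$, then $\delta=\eta^2/(50\beta^2q)$ is admissible together with some $K$.
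\end{theorem}

Here are some examples with $A_0=J$ nilpotent, $H_0=P$ and $T_0=I$. The entries are exact up to absolute constant factors, for $m\ge2$.
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
Block sizes and signs & best $K$ & largest $\delta$\\ \hline
$m,\dots,m$, any signs & $m$ & $1$\\
$m+2,\ m$, equal signs & $m$ & $1$\\
$m+2,\ m$, opposite signs & $m$ & $1/m$\\
$m,\ m/2,\ m/4,\dots,1$ ($m$ a power of $2$), any signs & $m$ & $1/m$\\
$m,\ m-1,\dots,1$, any signs & $m\log m$ & $1/m$\\ \hline
\end{tabular}
\end{center}

\subsubsection{The two constants together}

\begin{theorem}{\bf (Exponential growth)}\label{thmE}
There is an absolute constant $c>0$ such that all admissible constants satisfy
\[
1+\beta K\delta\ \ge\ \exp\bigl(c\Lambda\delta/\beta^2\bigr).
\]
\end{theorem}

For bounded $\beta$, a constant $K=O(\Lambda)$ therefore forces $\delta=O(1/\Lambda)$. If also $s=O(\Lambda)$, then the $K$ of Theorem \ref{thmK} has the best order, and its $\delta$ has the best order compatible with that $K$. We do not claim that the powers of $\beta$ are optimal, and we prove no upper bound matching Theorem \ref{thmE} when $\Lambda\delta$ is large.

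\subsubsection{Related work}

Our logarithm comes from triangular truncation \cite{KP}. Edelman and Mascarenhas \cite{EM} found the corresponding logarithm in the perturbation theory of the Cholesky factorization. The examples for Theorem \ref{thmD} adapt Berg's gradual exchange of two chains \cite{B} (see also \cite{H}) to an indefinite inner product. Without such an inner product, Trojanowski and Wojtylak \cite{TW} recently used a long second block to change the size of the largest block by a small perturbation. Hrobat and Nakatsukasa \cite{HN} study perturbations of commutator form, mainly for diagonalizable matrices. The nested labellings in Sections 4 and 6 are a form of the pyramids of Elashvili and Kac \cite{EK}.

\subsubsection{The structure of the paper}

Section 2 reduces everything to the canonical pair. Sections 3 and 4 prove the two halves of Theorem \ref{thmK}. Theorems \ref{thmD} and \ref{thmE} are proved in Sections 5 and 6. In Section 7 the eigenvalues are allowed to move.

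\section{Reduction to the Canonical Pair}

The matrix $Q=P\Xi$ is a direct sum of signed sip matrices, one for each Jordan block of $J$. Put
\[
X^\sharp=QX^\top Q,\qquad X^\circ=\Xi\overline X\Xi,\qquad \Phi X=JX-XJ.
\]
The maps $\sharp$ and $\circ$ are commuting isometric involutions that fix $J$. The first is the adjoint for the bilinear form $y^\top Qx$. The second is antilinear and multiplicative. If $X^\circ=X$, then $X^\sharp=PX^*P$.

\begin{definition}{\bf (The model problem)}
A {\bf perturbation} is a pair $(B,M)$ with $B$ similar to $J$, $M$ invertible, and
\[
B^\circ=B,\qquad M^\circ=M=M^\sharp,\qquad MB=B^\sharp M.
\]
Its {\bf size} is $\varepsilon=\|B-J\|+\|M-I\|$. A {\bf basis} for it is a matrix $T$ with
\[
T^\circ=T,\qquad BT=TJ,\qquad T^\sharp MT=I.
\]
Constants $(K,\delta)$ are admissible for the model if every perturbation of size $\varepsilon<\delta$ has a basis with $\|T-I\|\le K\varepsilon$.
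\end{definition}

The formulas $B=T_0^{-1}AT_0$ and $M=PT_0^*HT_0$ identify the real pairs having $A$ similar to $A_0$ with the perturbations. Moreover, $T$ is a basis for $(B,M)$ exactly when $T_0T$ satisfies \eqref{focs}. In either direction, sizes of perturbations change by a factor at most $\beta^2$, and distances between bases by a factor at most $\beta$. Hence, if $(K,\delta)$ is admissible for one problem, then $(\beta^3K,\delta/\beta^2)$ is admissible for the other. {\it It suffices to prove the theorems for the model, with $\beta=1$.}

Whenever we add to $J$ a matrix $E=E^\sharp$ acting in the root subspace of a nonreal $\lambda$, we tacitly add $E^\circ$ too. It acts in the root subspace of $\overline\lambda$, so the norm of the change stays the same.

Every basis for $(J,(1-t)I)$, $0<t<1$, has $\|T\|\ge(1-t)^{-1/2}$. Letting $t\to0$ and $t\to1$, we see that admissible constants satisfy
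\begin{equation}\label{trivial}
K\ge1/2,\qquad\delta\le1.
\end{equation}

The following estimates are of a standard kind; the argument for (a) follows \cite{BDM}. They serve only to interpret Theorem \ref{thmK}.

\begin{proposition}\label{sep}
(a) If distinct eigenvalues are at least $g>2$ apart, then $s$ is bounded by a constant depending only on $g$.

(b) Let the spectrum be $\{x\pm i\tau\}$ with $\tau>0$, and let $m$ be the largest block size. Then $s\ge\tau^{1-2m}/(4m)$. If $\tau\ge1$, then $s\le m$.
\end{proposition}

\begin{proof}
(a) Fix $g'\in(2,g)$ and a smooth $\chi$ with values in $[0,1]$, equal to $0$ on $[0,g']$ and to $1$ on $[g,\infty)$. Then
\[
f(z)=\frac{\chi(|z|)}z=\sum_{j\ge0}2^{-j}\psi(2^{-j}z),\qquad \psi(z)=\frac{\chi(|z|)-\chi(|z|/2)}z .
\]
Since $\psi$ is smooth with compact support, $f$ lies in the Banach algebra $\mathcal A$ of Fourier transforms of functions in $L^1(\mathbb R^2)$. Its spectral radius there is $\sup|f|<1/2$.

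On $\mathcal O$ write $\Phi=\Phi_0+\Phi_1$, where $\Phi_0$ multiplies the $(\lambda,\lambda')$ block by $\lambda-\lambda'$. The two terms commute, and $\|\Phi_1\|\le2$. The Fourier representation of $f^k$ expresses $\Phi_0^{-k}$ as an integral of conjugations by diagonal unitary matrices, so $\|\Phi_0^{-k}\|\le\|f^k\|_{\mathcal A}$. Hence $s\le\sum_{k\ge0}2^k\|f^{k+1}\|_{\mathcal A}<\infty$.

(b) Up to conjugation, both off-diagonal blocks lead to the equation $2i\tau X+NX-XN=E$, with $N$ a nilpotent Jordan matrix. Its solution is
\[
X=-i\int_0^\infty e^{-2\tau t}e^{itN}Ee^{-itN}\,dt.
\]
We have $\|e^{\pm itN}\|\le\sum_{k<m}t^k/k!\le e^t$. For $\tau\ge1$ this gives $s\le\int_0^\infty e^{-t}\sum_{k<m}t^k/k!\,dt=m$. For $E=e_me_1^\top$ in a largest block,
\[
|X_{1m}|=\binom{2m-2}{m-1}(2\tau)^{1-2m}\ge\frac{\tau^{1-2m}}{4m}.\qedhere
\]
\end{proof}

For a single conjugate pair, the best $K$ in the model is thus of order $\Lambda$ when $\tau\ge1$, and exponentially large in $m$ for each fixed $\tau<1$.

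\section{The Upper Bound for the Lipschitz Constant}

The main point is to solve the singular equation $\Phi X=E$ with a good bound.

\begin{lemma}\label{inverse}
There is a linear map $\Gamma$ with $\Phi\Gamma\Phi=\Phi$ and $\|\Gamma\|\le6\Omega$.
\end{lemma}

\begin{proof}
On $\mathcal O$ take $\Gamma=\Phi^{-1}$. The component of $E$ in $\mathcal O$ has norm at most $2\|E\|$. So it suffices to construct $\Gamma$ with $\|\Gamma\|\le6\Lambda$ when $J=N$ is nilpotent. Let $\Pi_a$ be the orthogonal projection onto all blocks of size $m_a$. Put $E_+=\sum_{a\le b}\Pi_aE\Pi_b$, $E_-=E-E_+$, and
\begin{equation}\label{gamma}
\Gamma E=\sum_{i\ge0}(N^*)^{i+1}E_+N^i-\sum_{i\ge0}N^iE_-(N^*)^{i+1}.
\end{equation}

{\bf Step 1 (The identity $\Phi\Gamma\Phi=\Phi$).} Consider one $p\times r$ block $E=N_pX-XN_r$, where $N_p=J_p(0)$, and the corresponding block $Y$ of \eqref{gamma}. If $p\ge r$, only the first sum contributes. From $N_pN_p^*=I-e_pe_p^\top$ we get
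\begin{align*}
N_pY-YN_r&=E-e_pe_1^\top\sum_{i=0}^{p-1}N_p^{p-1-i}EN_r^i\\
&=E-e_pe_1^\top(N_p^pX-XN_r^p)=E.
\end{align*}
If $p<r$, only the second sum contributes, and $N_r^*N_r=I-e_1e_1^\top$ gives
\[
N_pY-YN_r=E-(N_p^rX-XN_r^r)e_re_1^\top=E.
\]

{\bf Step 2 (Weighted triangular truncation).} Put
\[
|u|^2=\sum_a\log_2(a+1)\|\Pi_au\|^2.
\]
We claim that
\begin{equation}\label{trunc}
|\langle E_\pm v,u\rangle|\le3\|E\|\,|u|\,|v|.
\end{equation}
We use a weighted form of the dyadic argument of Rademacher and Menshov. Partition $\{(a,b):a\le b\}$ into the following rectangles:
\begin{itemize}
\item the diagonal points;
\item the sets $[2^k,2^{k+1})\times[2^{k+1},\infty)$, $k\ge0$;
\item (left half)$\,\times\,$(right half), for each dyadic subinterval of some $[2^k,2^{k+1})$ of length at least $2$.
\end{itemize}
An index $a\in[2^k,2^{k+1})$ lies in at most $k+2$ first factors and at most $2k+1$ second factors. Both numbers are at most $3\log_2(a+1)$. Each rectangle contributes at most $\|E\|$ times the norms of the corresponding parts of $u$ and $v$. The Cauchy--Schwarz inequality gives \eqref{trunc} for $E_+$. For $E_-$, transpose the rectangles and omit the diagonal.

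{\bf Step 3 (The norm of $\Gamma$).} We have
\[
\sum_{i\ge0}|N^iv|^2\le\sum_am_a\log_2(a+1)\|\Pi_av\|^2\le\Lambda\|v\|^2,
\]
and likewise for $N^*$. By \eqref{trunc} and Cauchy--Schwarz, each sum in \eqref{gamma} has norm at most $3\Lambda\|E\|$.
\end{proof}

\begin{proof}[Proof of the first assertion of Theorem \ref{thmK}]
Let $(B,M)$ have size $\varepsilon$, with $t=\Omega\varepsilon<1/50$. Note that $\varepsilon\le t$. Put $E=B-J$ and $\Psi X=X+\Gamma(EX)$. The map $\Psi$ is injective, since $6t<1$. If $BX=XJ$, then $EX=-\Phi X$, so
\[
\Phi\Psi X=\Phi X-\Phi\Gamma\Phi X=0.
\]
Thus $\Psi$ maps $\{X:BX=XJ\}$ into $\ker\Phi$. These spaces have equal dimension, because $B$ is similar to $J$. Hence some $X$ satisfies $BX=XJ$ and $\Psi X=I$, and then $\|X-I\|\le6t/(1-6t)\le7t$. Replacing $X$ by $(X+X^\circ)/2$ keeps this bound and the relation $BX=XJ$, so we may assume $X^\circ=X$.

The matrix $Z=X^\sharp MX$ commutes with $J$ and is fixed by $\sharp$ and $\circ$. Also
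\[
\|Z-I\|\le(1+7t)^2(1+t)-1\le17t<1/2.
\]
The binomial series defines $Z^{-1/2}$ with the same three properties, and $\|Z^{-1/2}-I\|\le17t$. Therefore $T=XZ^{-1/2}$ is a basis, and
\[
\|T-I\|\le(1+7t)(1+17t)-1\le27t.\qedhere
\]
\end{proof}

\section{The Lower Bound for the Lipschitz Constant}

We need three lemmas.

\begin{lemma}\label{test}
If $(K,\delta)$ is admissible and $X^\sharp=-X$, then
\[
\dist(X,\ker\Phi)\le2K\|\Phi X\|.
\]
\end{lemma}

\begin{proof}
First let $X^\circ=X$. Then $(e^{tX}Je^{-tX},I)$ is a perturbation of size $t\|\Phi X\|+O(t^2)$ as $t\downarrow0$. Every basis for it has the form $T=e^{tX}Z$ with $Z\in\ker\Phi$. Hence
\[
\|T-I\|\ge\|e^{-tX}\|^{-1}\|Z-e^{-tX}\|\ge t\dist(X,\ker\Phi)-O(t^2).
\]
This gives the claim with $K$ in place of $2K$. In general, apply this case to $(X+X^\circ)/2$ and $(X-X^\circ)/(2i)$.
\end{proof}

\begin{definition}{\bf (Nested labelling)}
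Select Jordan blocks of decreasing sizes at one eigenvalue $\lambda$. Let $\mathcal V$ be their span and $N=(J-\lambda I)|_{\mathcal V}$. Label the coordinate vectors of the $a$th block as $e_{a,t}$, with $t$ in an integer interval $I_a=[\alpha_a,\omega_a]$, so that $Ne_{a,t}=e_{a,t-1}$ for $t>\alpha_a$. We call $t$ the {\bf level}. The labelling is {\bf nested} if $\alpha_a<\alpha_b$ and $\omega_b<\omega_a$ whenever $a<b$. We write $[\alpha,\omega]$ for the smallest interval and $\mu=\omega-\alpha+1$ for its size.
\end{definition}

\begin{lemma}\label{nested}
For a nested labelling, every operator on $\mathcal V$ commuting with $N$ is the sum of an operator that is scalar on each block and an operator that strictly lowers the level. This applies in particular to the compression to $\mathcal V$ of any element of $\ker\Phi$.
\end{lemma}

\begin{proof}
The component taking each $e_{b,t}$ to a multiple of $e_{a,t+h}$ also commutes with $N$. Suppose that it is nonzero. It cannot annihilate $e_{b,\omega_b}$, which generates block $b$. Its range is $N$-invariant, so it contains $e_{a,\alpha_a}$. Hence $h\le\min(\omega_a-\omega_b,\alpha_a-\alpha_b)$. The right-hand side is negative if $a\ne b$. If $a=b$ it is zero, and the component with $h=0$ is scalar.
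\end{proof}

Let $F$ be the real symmetric matrix of order $2k$ with
\[
F_{ab}=F_{ba}=\frac1{\pi(b-a)}\qquad(a\text{ odd},\ b\text{ even})
\]
and all other entries zero. Let $F^+$ be the submatrix of the upper triangular part of $F$ formed by the odd rows and even columns.

\begin{lemma}\label{hilbert}
We have $\|F\|\le1$ and $\|F^+\|\ge\ln(k+1)/(4\pi)$.
\end{lemma}

\begin{proof}
The first bound follows from Hilbert's inequality. Let $h_l=\sum_{i\le l}1/i$, so that $h_l\ge lh_k/k$ for $l\le k$. Testing on the constant unit vector gives
\[
\|F^+\|\ge\frac1{\pi k}\sum_{l=1}^k\sum_{i=1}^l\frac1{2i-1}\ge\frac1{2\pi k}\sum_{l=1}^kh_l\ge\frac{h_k}{4\pi}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the second assertion of Theorem \ref{thmK}]
We apply Lemma \ref{test} three times.

{\bf Step 1 (Different eigenvalues).} Choose $Y\in\mathcal O$ with $\|Y\|=s$ and $\|\Phi Y\|\le1$. The average of $\Pi Y(I-\Pi)$ over the spectral projections $\Pi$ of all subsets of the spectrum is $Y/4$. So some $X'=\Pi Y(I-\Pi)$ has norm at least $s/4$. Put $X=X'-X'^\sharp$. The two terms occupy opposite off-diagonal corners, and $\Phi(X'^\sharp)=-(\Phi X')^\sharp$. Hence $\|\Phi X\|\le1$. Elements of $\ker\Phi$ commute with $\Pi$, so $\dist(X,\ker\Phi)\ge s/4$. Thus $s\le8K$.

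{\bf Step 2 (One block).} On a block of size $m$ let $X=\diag\bigl(i-\frac{m+1}2\bigr)_{i=1}^m$, and let $X=0$ elsewhere. Then $X^\sharp=-X$ and $\|\Phi X\|\le1$. Elements of $\ker\Phi$ have a constant diagonal on this block, so $K\ge(m-1)/4$. With \eqref{trivial} this gives $m\le6K$. In particular, $m_j\log_2(j+1)\le12K$ for $j\le2$.

{\bf Step 3 (Many sizes).} Let $j\ge3$ and $k=\lfloor(j+1)/4\rfloor$. Select $2k$ blocks of sizes $m_1,m_3,\dots,m_{4k-1}$. Consecutive sizes differ by at least $2$, so there is a nested labelling, and $\mu\ge m_j$. Put
\[
\varphi(t)=\begin{cases}0,&t<\alpha,\\ (t-\alpha+1)/\mu,&\alpha\le t\le\omega,\\ 1,&t>\omega,\end{cases}
\]
and, for $a$ odd and $b$ even,
\[
x_{ab}(t)=\begin{cases}F_{ab}\,\varphi(t),&a<b,\\ F_{ab}\,(\varphi(t)-1),&a>b.\end{cases}
\]
Let $X'$ have the entry $x_{ab}(t)$ from $e_{b,t}$ to $e_{a,t}$, for $t\in I_a\cap I_b$, and no other nonzero entries.

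For $t\in I_b$ and $t-1\in I_a$, the entry of $\Phi X'$ from $e_{b,t}$ to $e_{a,t-1}$ is
\[
x_{ab}(t)\,\mathbf 1_{t\in I_a}-x_{ab}(t-1)\,\mathbf 1_{t-1\in I_b}.
\]
Both indicators may be dropped. Indeed, if $t\notin I_a$, then $a>b$ and $t>\omega$, so $x_{ab}(t)=0$. If $t-1\notin I_b$, then $a<b$ and $t-1<\alpha$, so $x_{ab}(t-1)=0$. Consequently $\Phi X'$ maps level $t$ to level $t-1$ by a submatrix of $(\varphi(t)-\varphi(t-1))F$, and $\|\Phi X'\|\le1/\mu$.

The matrix $X'$ takes even-numbered blocks to odd-numbered ones, and $X'^\sharp$ does the reverse. So $X=X'-X'^\sharp$ also satisfies $\|\Phi X\|\le1/\mu$. Within level $\omega$, the odd rows and even columns of $X$ form $F^+$. By Lemma \ref{nested}, the same submatrix of any element of $\ker\Phi$ is zero. Lemmas \ref{test} and \ref{hilbert} now give
\[
K\ge\frac{\mu\ln(k+1)}{8\pi}.
\]
Since $j+1\le4k+3\le(k+1)^3$, we obtain $m_j\log_2(j+1)\le24\pi K/\ln2\le109K$.

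Altogether, $\Omega\le109K+8K<120K$.
\end{proof}

\section{The Largest Radius}

\subsection{Exchanging two chains}

\begin{proof}[Proof of the first assertion of Theorem \ref{thmD}]
By \eqref{trivial} we may assume $q\ge8$. Take exchangeable blocks of sizes $p$ and $r=q$ at $\lambda$. On their span, $N=J-\lambda I$ acts on an orthonormal basis by
\[
f_1\to\cdots\to f_p\to0,\qquad g_1\to\cdots\to g_r\to0.
\]
After an overall change of sign, the nonzero values of the form $(x,y)=y^\top Qx$ on this basis are $(f_i,f_{p+1-i})=1$ and $(g_i,g_{r+1-i})=\sigma=\pm1$. If $p-r=2$, we may assume $\sigma=-1$. For real $\lambda$ this is the hypothesis, and for nonreal $\lambda$ we multiply the second chain by $\sqrt{-1}$.

{\bf Step 1 (A degenerating family).} Let $N_\theta$ agree with $N$ on the basis vectors, except that
\[
N_\theta f_1=\cos\theta\,f_2+\sin\theta\,g_1,\quad N_\theta f_{p-1}=\cos\theta\,f_p,\quad N_\theta g_r=\sigma\sin\theta\,f_p.
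\]
Then $N_\theta^\sharp=N_\theta$, $N_\theta^p=0$ and $\dim\ker N_\theta=2$. The power $N_\theta^{p-1}$ annihilates all basis vectors other than $f_1$, while
\[
N_\theta^{p-1}f_1=\begin{cases}\cos^2\theta\,f_p,&p-r\ge3,\\ \cos2\theta\,f_p,&p-r=2.\end{cases}
\]
Put $\theta_*=\pi/2$ in the first case and $\theta_*=\pi/4$ in the second. Then $N_\theta$ is similar to $N$ for $0\le\theta<\theta_*$, but not for $\theta=\theta_*$.

{\bf Step 2 (Spreading the rotation).} Let $\ell=\lfloor r/2\rfloor$. For $1\le i\le\ell$, let $\mathcal U_i$ and $\mathcal U_i'$ be the planes with ordered bases $(f_{i+1},g_i)$ and $(f_{p-i},\sigma g_{r+1-i})$. These $2\ell$ planes are mutually orthogonal in the Euclidean sense, and the bases of $\mathcal U_i$ and $\mathcal U_i'$ are dual for the form. Let $W$ rotate both $\mathcal U_i$ and $\mathcal U_i'$ through the angle $\theta(\ell-i)/(\ell-1)$ and fix the remaining basis vectors. Then $W$ is unitary and $W^\sharp W=I$.

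The rotations of $\mathcal U_1$ and $\mathcal U_1'$ undo the changes of Step 1. So $W^{-1}N_\theta W$ differs from $N$ only in the maps $\mathcal U_i\to\mathcal U_{i+1}$ and $\mathcal U'_{i+1}\to\mathcal U'_i$, $i<\ell$. There the identity is replaced by a rotation through $\pm\theta/(\ell-1)$. For $\theta\le\theta_*$ this gives
\[
\|W^{-1}N_\theta W-N\|\le\frac\theta{\ell-1}\le\frac\pi{r-3}<\frac7r.
\]

{\bf Step 3 (Conclusion).} Replace $N$ by $W^{-1}N_\theta W$ in $J$, and call the result $B_\theta$. If some $\delta>7/q$ were admissible, the perturbations $(B_\theta,I)$ with $\theta<\theta_*$ would have uniformly bounded bases. A limit point $T$ of these bases as $\theta\uparrow\theta_*$ would satisfy $T^\sharp T=I$ and $B_{\theta_*}T=TJ$. This is impossible, since $B_{\theta_*}$ is not similar to $J$.
\end{proof}

\subsection{Blocks that cannot be exchanged}

The converse rests on a combinatorial fact.

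\begin{lemma}\label{rigid}
Consider two families of Jordan blocks at one eigenvalue, with signs if it is real. Suppose that they have the same number of blocks and the same total size. In the real case, suppose also that they have the same sum of signs over the blocks of odd size, and the same over those of even size. If the first family has no exchangeable pair, and the sum of the squared sizes of the second is at most that of the first, then the families coincide.
\end{lemma}

\begin{proof}
Suppose that the sizes in the first family differ by at most $1$. Such a list is the unique minimizer of the sum of squares for a given number and total. So the sizes agree. Each parity is represented by at most one size, so the signs agree as well.

Otherwise the eigenvalue is real, the sizes in the first family lie in some $\{p-1,p,p+1\}$, and its $u$ blocks of sizes $p\pm1$ share one sign. The sum of $(\text{size}-p)^2$ equals $u$ for the first family, so it is at most $u$ for the second. By the condition on signs, the second family has at least $u$ blocks with the parity of $p+1$. Hence it has exactly $u$, all of sizes $p\pm1$ and with that same sign, and its other blocks have size $p$. The total size fixes the number of blocks of size $p+1$. The remaining sum of signs fixes the signs for size $p$.
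\end{proof}

\begin{proof}[Proof of the second assertion of Theorem \ref{thmD}]
Let $\delta=\eta^2/(50q)$, and let $\mathcal K$ be the closure of the set of perturbations of size less than $\delta$. We first show that every $(B,M)\in\mathcal K$ has the canonical form $(J,P)$. Note that $M$ is invertible and that $B$ has the characteristic polynomial of $J$.

Fix an eigenvalue $\lambda$. Let $\Pi,\Pi'$ be the spectral projections of $J,B$ at $\lambda$, and put $N=(J-\lambda I)\Pi$, $N'=(B-\lambda I)\Pi'$. Since $B$ is a limit of matrices similar to $J$,
\begin{equation}\label{ranks}
\rank N'^k\Pi'\le\rank N^k\Pi\qquad(k\ge0).
\end{equation}

{\bf Step 1 (Low powers).} On the circle $|z-\lambda|=1+\eta$ the resolvent of $J$ has norm at most $1/\eta$. So the resolvents of $B$ and $J$ differ there by at most $2\delta/\eta^2$. By contour integration, $\|\Pi'-\Pi\|$ and $\|N'-N\|$ are at most $8\delta/\eta^2$. For $0\le k\le q+1$ we get
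\[
\|PMN'^k\Pi'-PN^k\Pi\|\le(1+8\delta/\eta^2)^{q+3}-1\le e^{0.64}-1<1.
\]
All nonzero singular values of $PN^k\Pi$ equal $1$. Hence equality holds in \eqref{ranks} for these $k$. If $\lambda$ is real, the two matrices in the last display are Hermitian. They have equal ranks, so by Weyl's inequalities they have the same signature $\sigma_k$.

{\bf Step 2 (Sizes and signs).} The ranks for $k\le q+1$ determine the number of blocks of each size at most $q$. They also determine the number and total size of the {\it long} blocks, those of size greater than $q$. For real $\lambda$, the canonical form shows that $\sigma_k$ is the sum of the signs of the blocks whose size $p$ has $p-k$ positive and odd. Thus $\sigma_{k-1}-\sigma_{k+1}$ determines the signs for each size $k\le q$, while $\sigma_q$ and $\sigma_{q+1}$ are the two sums of signs for the long blocks.

The sum of all squared sizes at $\lambda$ is $\rank\Pi+2\sum_{k\ge1}\rank N^k$. By \eqref{ranks}, it is no larger for $B$ than for $J$. By the definition of $q$, the long blocks of $J$ contain no exchangeable pair. Lemma \ref{rigid} shows that the long blocks agree too.

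{\bf Step 3 (Compactness).} Every point of $\mathcal K$ therefore has a basis. The first assertion of Theorem \ref{thmK}, applied at the corresponding real pair, gives bounded bases for all nearby points of $\mathcal K$. By compactness, there is $C$ such that every point of $\mathcal K$ has a basis with $\|T-I\|\le C$. Treating $\varepsilon<1/(50\Omega)$ and $\varepsilon\ge1/(50\Omega)$ separately, we see that $K=\max(27\Omega,50\Omega C)$ works.
\end{proof}

\section{Exponential Growth}

{\bf Plan of the proof of Theorem \ref{thmE}.} We construct a perturbation whose Jordan bases encode the Taylor coefficients of an analytic family of projections. The family is bounded for real values of the parameter but has a large derivative. Bernstein's inequality then forces some coefficient to be exponentially large.

\begin{proof}[Proof of Theorem \ref{thmE}]
Below, $c_1,c_2,\dots$ are positive absolute constants. Put $\kappa=(1+K\delta)^2$. It suffices to prove
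\begin{equation}\label{goal}
\kappa\ge c_1\exp(c_2\Lambda\delta).
\end{equation}
Indeed, \eqref{goal} gives the theorem when $\Lambda\delta$ exceeds an absolute constant, and $K\ge\Lambda/120$ gives it otherwise. Note that every perturbation $(B,I)$ of size less than $\delta$ has a basis with $\|T\|\|T^{-1}\|\le\kappa$, because $T^{-1}=T^\sharp$.

Let $\Lambda=m_j(\lambda)\log_2(j+1)$. If $j<32$, multiply the nilpotent part of $J$ by $1+\delta/2$. Comparing the $(m_j-1)$th powers of the nilpotent parts gives $\kappa\ge(1+\delta/2)^{m_j-1}$. As $\Lambda\le5m_j$ and $\delta\le1$, this proves \eqref{goal}. From now on $j\ge32$. Since $\Lambda\ge m_1\ge j$, we have $m_j\ge2$.

{\bf Step 1 (The perturbation).} Let $k=\lfloor(j/4)^{1/3}\rfloor\ge2$. Select $2k^2$ blocks at $\lambda$, of sizes $m_{2k},m_{4k},\dots,m_{4k^3}$. Index them in this order by the lexicographically ordered pairs $(a,i)$, where $1\le a\le2k$ and $1\le i\le k$. Label block $(a,i)$ by an interval with midpoint $i$ or $i+\frac12$, as the parity of its size requires. The sizes differ by at least $2k$ and the midpoints by less than $k$, so the labelling is nested.

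Blocks of sizes $m_1$ and $m_4$ are exchangeable, so $m_j\le\mu\le q$. Put $\nu=\delta/28$ and $\theta=\nu(\mu-1)$. By Theorem \ref{thmD},
\begin{equation}\label{theta}
\delta m_j/56\le\theta\le1/4.
\end{equation}

Let $Z$ be the $k\times k$ shift with $Ze_i=e_{i+1}$ and $Ze_k=0$. Let $E$ map level $t$ to level $t-1$ by the matrix $\nu F\otimes Z$ for $\alpha<t\le\omega$, and let it vanish elsewhere. Put
\[
B=J+E+E^\sharp .
\]
Then $\|B-J\|\le2\nu<\delta$. The matrix $Q$ reflects each interval in its midpoint. So an entry of $E$ from a block with midpoint $x$ to a block with midpoint $x'$ gives an entry of $E^\sharp$ that lowers the level by $1+2(x'-x)$. Here $x'-x\ge\frac12$, since $E$ increases $i$ by one. Thus $E^\sharp$ lowers the level by at least $2$.

{\bf Step 2 (A family of projections).} Let $G(\zeta)=(I+\nu\zeta F)^{\mu-1}$. For $|\zeta|\le2$, \eqref{theta} gives $\|G(\zeta)-I\|\le e^{1/2}-1<2/3$. So every leading principal submatrix $G_a$ has $\|G_a^{-1}\|\le3$. Hence $G=LU$, with $L$ lower triangular and $U$ unit upper triangular, both analytic and invertible on this disc. Put
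\[
S(\zeta)=U(\zeta)^{-1}\Sigma_0U(\zeta)=\sum_{l\ge0}S_l\zeta^l,\qquad \Sigma_0=\diag(1,0,\dots,1,0).
\]
We need three estimates.

First, $U^{-1}(I_a\oplus0)U=(G_a^{-1}\oplus0)G$ has norm at most $5$, where $I_a$ now denotes the identity of order $a$. The matrix $S$ is an alternating sum of $2k-1$ such terms. By Cauchy's estimate,
\begin{equation}\label{tail}
\|S_l\|\le10k\,2^{-l}\le5\qquad(l\ge k).
\end{equation}
Second, for real $\zeta$ the matrix $G$ is positive definite and equals $U^\top DU$ with $D$ diagonal. So $S$ is an orthogonal projection for the inner product given by $G$, and
\begin{equation}\label{real}
\|S(\zeta)\|\le(\|G\|\|G^{-1}\|)^{1/2}\le3\qquad(-2\le\zeta\le2).
\end{equation}
Third, $U'(0)$ is the upper triangular part of $\theta F$. The odd rows and even columns of $S_1=\Sigma_0U'(0)-U'(0)\Sigma_0$ thus form $\theta F^+$. By Lemma \ref{hilbert}, \eqref{theta} and $j+1\le(k+1)^5$,
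\begin{equation}\label{first}
\|S_1\|\ge c_3\Lambda\delta.
\end{equation}

{\bf Step 3 (One Jordan basis of $B$).} Substitute $Z$ for $\zeta$, that is, replace a series $\sum X_l\zeta^l$ by $\sum X_l\otimes Z^l$. With $R=I+\nu F\otimes Z$ we obtain $R^{\mu-1}=\widehat L\widehat U$, where $\widehat L$ is lower triangular and $\widehat U$ is unit upper triangular. The blocks present at any level form an initial segment of our list. Define an invertible level-preserving operator $W_0$ on $\mathcal V$ whose matrix at level $t$ is
\begin{itemize}
\item the leading principal submatrix of $\widehat U^{-1}$ of the appropriate order, for $t\ge\omega$;
\item $R^{\omega-t}\widehat U^{-1}$, for $\alpha\le t\le\omega$;
\item the leading principal submatrix of $\widehat L$ of the appropriate order, for $t\le\alpha$.
\end{itemize}
These rules agree at $\alpha$ and $\omega$. From level $t$ to level $t-1$, the operator $N+E$ is the inclusion of an initial segment if $t>\omega$, is $R$ if $\alpha<t\le\omega$, and is the projection onto an initial segment if $t\le\alpha$. By triangularity, $(N+E)W_0=W_0N$. Consequently
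\[
N_1=W_0^{-1}(N+E+E^\sharp)W_0
\]
differs from $N$ by an operator that lowers the level by at least $2$.

Let $\mathcal F_t$ be the span of the levels at most $t$. Consider a selected block of size $p$, whose highest vector $e$ has level $w$. For $t\le w$, any block present at level $t-p$ is longer than this one, so it is also present at level $t$. Hence $N^p$ maps level $t$ onto level $t-p$. By induction on $t$, $N_1^p\mathcal F_t=\mathcal F_{t-p}$ for $t\le w$. Since $N^pe=0$, we have $N_1^pe\in\mathcal F_{w-p-1}$. So there is $v\in e+\mathcal F_{w-1}$ with $N_1^pv=0$.

Define $W_1N^ie=N_1^iv$ for $0\le i<p$, and do this for every selected block. Then $W_1-I$ strictly lowers the level, and $N_1W_1=W_1N$. Extend $W=W_0W_1$ by the identity on the other blocks, and by its conjugate copy if $\lambda$ is nonreal. Then $BW=WJ$. In particular, $(B,I)$ is a perturbation.

{\bf Step 4 (All bases of $B$).} Let $T$ be a basis with $\|T\|\|T^{-1}\|\le\kappa$. The matrix $X=W^{-1}T$ commutes with $J$. Let $\Sigma$ be the orthogonal projection onto all blocks of $J$ at $\lambda$ whose size is that of a selected block $(a,i)$ with $a$ odd. Put $Y=X\Sigma X^{-1}\in\ker\Phi$.

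Let $\mathcal E_p=\ker(J-\lambda I)\cap\im(J-\lambda I)^{p-1}$. The eigenvectors of the blocks of size $p$ give a basis of $\mathcal E_p/\mathcal E_{p+1}$. The matrix $X$ acts on this quotient, and $\Sigma$ acts on it as a scalar. So $Y$ acts as the same scalar. By Lemma \ref{nested}, the compression of $Y-\Sigma$ to $\mathcal V$ strictly lowers the level.

The matrix $W$ preserves $\mathcal V$ and $\mathcal V^\perp$, and on $\mathcal V$ it is $W_0$ plus terms that lower the level. Therefore the compression of $T\Sigma T^{-1}=WYW^{-1}$ to level $\omega$ of $\mathcal V$ is
\[
\widehat U^{-1}(\Sigma_0\otimes I)\widehat U=\sum_{l<k}S_l\otimes Z^l.
\]
Each $S_l$ with $l<k$ is a submatrix of it, so $\|S_l\|\le\kappa$. Together with \eqref{tail}, this gives $\|S_l\|\le5\kappa$ for all $l$.

{\bf Step 5 (Bernstein's inequality).} Let $d=\lceil\log_2(5\kappa)\rceil$. By \eqref{real}, the Taylor polynomial of $S$ of degree $d$ has norm at most $3+5\kappa2^{-d}\le4$ on $[-\frac12,\frac12]$. Bernstein's inequality states that $|f'(0)|\le d\max_{[-1,1]}|f|$ for polynomials of degree at most $d$. Pairing with unit vectors and rescaling, we obtain
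\[
\|S_1\|\le8d\le8\log_2(10\kappa).
\]
With \eqref{first}, this proves \eqref{goal}.
\end{proof}

\section{The Weak Affiliation Case}

Section 6 of \cite{DMO2} requires only that $A$ have the {\bf same Jordan structure} as $A_0$, meaning that some bijection between the spectra preserves the block sizes. Call $(K,\delta)$ {\bf weakly admissible} if the definition of admissibility holds for all such real pairs, with the eigenvalues in $J$ replaced by those of $A$. The order of the best constant does not change.

\begin{theorem}{\bf (The best $K$ in the weak case)}
The infimum $K_w$ of $K$ over all weakly admissible $(K,\delta)$ satisfies
\[
\frac{\Omega}{120\beta^3}\le K_w\le54\beta^3\Omega .
\]
\end{theorem}

\begin{proof}
The reduction of Section 2 applies unchanged. Suppose that $B$ is similar to $J$, that $B-J$ and $T-I$ are small, and that $T^{-1}BT$ differs from $J$ only on the diagonal. Then $T^{-1}BT=J$, because the two matrices are close and have the same spectrum. So weakly admissible constants become admissible after decreasing $\delta$, and Theorem \ref{thmK} gives the lower bound.

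Now let $B$ have the same Jordan structure as $J$, and let $\varepsilon$ be small. The numbers of distinct eigenvalues agree, so exactly one eigenvalue $\lambda'$ of $B$ lies near each eigenvalue $\lambda$ of $J$. This correspondence commutes with conjugation. The ranks of the powers of the nilpotent part at $\lambda'$ are at least those at $\lambda$. Their sums over all eigenvalues agree, so they agree individually. Thus $B$ is similar to the matrix $J'$ obtained by replacing each $\lambda$ in $J$ by $\lambda'$.

With $\Pi,\Pi'$ the spectral projections at $\lambda,\lambda'$, the first-order expansion of the resolvent gives
\[
(\lambda'-\lambda)\rank\Pi=\tr\bigl((B-\lambda I)\Pi'\bigr)=\tr\bigl(\Pi(B-J)\bigr)+O(\varepsilon^2).
\]
Hence $\|J'-J\|\le\varepsilon+O(\varepsilon^2)$, and $(B,M)$ is a perturbation of $(J',I)$ of size at most $2\varepsilon+O(\varepsilon^2)$. The value of $\Omega$ for $J'$ tends to its value for $J$ as $\varepsilon\to0$. Theorem \ref{thmK} therefore gives a basis with $\|T-I\|\le(54\Omega+o(1))\varepsilon$.
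\end{proof}

\end{document}
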